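# FEASIBLE LINEAR COMPLEMENTARITY PROBLEMS WITH ANY Z-MATRIX: HIGH ACCURACY IN ALMOST LINEAR TIME

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $M$ be any Z-matrix, scaled so that its elements are at most one in absolute value. Suppose that the system $Mz+q\ge0$, $z\ge0$ is feasible and that a bound $R$ on its least solution is known. We give a randomized method that solves the associated linear complementarity problem to residual $\varepsilon\le R$ in an expected number
$$v\,L^{O(1)}\exp O\big(\sqrt{\ln v\,\ln L}\big),\qquad L=3+\ln(vR/\varepsilon),$$
of arithmetic operations. Here $v$ counts the nonzero elements in those columns of $M$ where the least solution is positive. The bound is $v^{1+o(1)}$ when $R/\varepsilon$ is polynomial in $v$. The matrix need not be symmetric, semidefinite, nonsingular or an M-matrix. The method needs access to $M$ by columns and a list of the negative components of $q$, and it never reads the remaining columns. Applications are given to least elements, to local computation of PageRank vectors and to quadratic programming.

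---

Our subject is the linear complementarity problem

$$Mz+q\ge0,\qquad z\ge0,\qquad z^T(Mz+q)=0 \tag{1}$$

in which $q\in R^n$ and $M$ is an $n\times n$ Z-matrix, meaning that $M_{ij}\le0$ for $i\ne j$. If the inequalities in (1) are consistent, their solution set has a least element $\bar z$ in the sense of Cottle and Veinott [8], and $\bar z$ solves (1). Chandrasekaran [3] computed $\bar z$ from at most $n$ linear systems of increasing size, and Saigal [16] used Lemke's method. Mangasarian [14] showed that one linear program suffices, for these matrices and for a larger class. He proposed this as a way to treat the large sparse problems that come from free boundaries.

The known bounds for these approaches are at least quadratic for sparse $M$. Chandrasekaran's method may gain only one index per linear system, and general linear programming methods such as [7] cost as much as a dense matrix multiplication. More is known for symmetric semidefinite matrices. Chen, Peng and Wang [5] obtained nearly linear time for graph Laplacians. Vladu [17] treated symmetric positive definite Z-matrices with about $n^{1/3}$ linear systems; see [13] for later work on that class. Those methods rely on convexity and work on the whole matrix. The methods of Martínez-Rubio, Wirth and Pokutta [15] for the same class stay inside the support of $\bar z$, but their bounds are at least quadratic in the size of that support.

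We show that every feasible problem (1) with a Z-matrix can be solved to inverse polynomial accuracy, relative to a known bound on $\bar z$, in expected time almost linear in the size of the columns on which $\bar z$ is positive (Theorem 1). We know of no earlier subquadratic bound of this accuracy for general sparse Z-matrices, even in terms of the size of the whole matrix. The result extends to matrices with a given inverse that is a Z-matrix, and it gives error bounds for the least element (Theorem 2). It yields a local method for PageRank vectors whose cost depends only polylogarithmically on the restart probability (Theorem 3). It also applies to quadratic programs over the nonnegative orthant whose Hessian is a Z-matrix (Theorem 4).

Let $a_j$ be one plus the number of nonzero off-diagonal elements in column $j$ of $M$. For an index set $S$ put $\operatorname{vol}(S)=\sum_{j\in S}a_j$. We count arithmetic operations and comparisons. We assume that $q_j$ and $a_j$ can be read in one operation, that column $j$ can be read in $O(a_j)$ operations, and that the indices with $q_j<0$ are listed. If there are none then $\bar z=0$, and we set this case aside. The vector of ones is denoted by $e$.

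**THEOREM 1:** *Let $M$ be a Z-matrix with all $|M_{ij}|\le1$, and let $\{z\mid Mz+q\ge0,\ z\ge0\}$ be nonempty with least element $\bar z$. Let numbers $0<\varepsilon\le R$ be given with $\bar z\le Re$. Put*
$$J=\{j\mid \bar z_j>0\},\qquad v=\operatorname{vol}(J),\qquad L=3+\ln(vR/\varepsilon).$$
*There is a randomized algorithm, which is not told $J$ or $v$, that reads only columns with index in $J$ and returns the nonzero components of a vector $x$ satisfying*

$$0\le x\le\bar z,\qquad Mx+q\ge-\varepsilon e,\qquad x_i(Mx+q)_i\le0\quad(i=1,\dots,n). \tag{2}$$

*For an absolute constant $C$, its expected number of operations is at most*

$$v\,L^{C}\exp\big(C\sqrt{\ln v\,\ln L}\big). \tag{3}$$

Conditions (2) imply $|\min\{x_i,(Mx+q)_i\}|\le\varepsilon$ for all $i$. The quantity (3) is $v^{1+o(1)}$ whenever $L=v^{o(1)}$. By the inequality of arithmetic and geometric means it is always at most $v^{1+\delta}L^{O(1/\delta)}$, for each $0<\delta\le1$.

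As in [3], the algorithm enlarges a set $S$ known to lie in $J$. After solving a linear system on $S$, it temporarily gives each constraint in $S$ an artificial slack and calls itself with a smaller limit on the volume. We choose the slacks so that each outcome of the call is useful. If the call stays below its limit, a bound on the error is halved. Otherwise it finds many new indices or uses up many slacks, and using up slacks forces the row sums of $M_{SS}^{-1}$ to grow.

We need some notation for the proof. A K-matrix, or nonsingular M-matrix, is a Z-matrix with a nonnegative inverse. Its principal submatrices are again K-matrices [9]. For $g\in R^n$, we write $g_S$ for the vector in $R^n$ that equals $g$ on $S$ and zero elsewhere. The Z-property will be used mostly in the form

$$t\ge0,\quad t_i=0\quad\Longrightarrow\quad (Mt)_i\le0. \tag{4}$$

Put
$$\kappa=2R/\varepsilon\ge2,\qquad b^0=-q-\tfrac{\varepsilon}{2}e .$$
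Let $z^0$ be the least element of $\{z\mid Mz\ge b^0,\ z\ge0\}$, and let $U$ be its support. This set of vectors contains $\bar z$, so $z^0\le\bar z$ and $U\subseteq J$.

The matrix $M_{JJ}$ is a K-matrix. To recall why, write $M_{JJ}=I-A$ with $A\ge0$. If the spectral radius of $A$ were at least one, a Perron vector of $A$, extended by zeros, would give a nonzero $t\ge0$ supported in $J$ with $Mt\le0$. Subtracting a small multiple of $t$ from $\bar z$ would then preserve feasibility, which is impossible.

For $S\subseteq U$, let $G_S\ge0$ be the $n\times n$ matrix equal to $M_{SS}^{-1}$ on $S\times S$ and zero elsewhere, and let
$$d^S=G_Se .$$
For $t$ supported in $S$ we have $G_SMt=t$. Hence, by (4),

$$G_SMt=t_S+G_SM(t-t_S)\le t_S\qquad\text{for all }t\ge0. \tag{5}$$

**LEMMA 1:** *Let $S\subseteq T\subseteq U$.*

*(a) $(d^T)_S-d^S=-G_SM(d^T)_{T\setminus S}\ge0$.*

*(b) If $g_S\ge0$ then $g_S\le G_Sg$. Moreover $1\le d^S_j\le\kappa$ for $j\in S$.*

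*(c) If $\mu\ge0$ and $G_Sg\le\mu d^S$, then $G_Tg_S\le\mu d^T$.*

**Proof:** (a) Since $Md^T$ equals $e$ on $S$, we have $G_SMd^T=d^S$. Apply (5) with $t=d^T$.

(b) Writing $M_{SS}=I-A$ with $A\ge0$ gives $M_{SS}^{-1}=I+AM_{SS}^{-1}\ge I$. This proves the first assertion and the lower bound. By complementarity $Mz^0=b^0$ on $U$, so $M(\bar z-z^0)\ge\frac\varepsilon2e$ on $U$. Now (5) gives $\frac\varepsilon2d^U\le(\bar z-z^0)_U\le Re$, and $d^S\le d^U$ by (a).

(c) The vector $t=G_S(\mu e-g)$ is nonnegative and supported in $S$. By (4), $Mt\le(\mu e-g)_S$. Thus $0\le t=G_TMt\le G_T(\mu e-g)_S$, and so $G_Tg_S\le\mu G_Te_S\le\mu d^T$. □

The next inequality determines the artificial slacks. Its proof uses a convexity argument familiar from Kato's inequality. A quotient of vectors is taken componentwise on $S$ and is zero elsewhere.

**LEMMA 2:** *Let $S\subseteq U$ be nonempty, let $\lambda\ge2$ and let $\operatorname{vol}(S)\le2^\lambda$. Put $d=d^S$ and $y=G_S^T(a/d)$. Then $y$ is positive on $S$ and*
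$$G_S(a/y)\le2\lambda d .$$

**Proof:** Write $G=G_S$, and let all indices range over $S$. We have $y_i\ge G_{ii}a_i/d_i>0$. Fix $j$ and define
$$t_i=\frac{G_{ji}}{d_jy_i}.$$
Since $y_i\ge G_{ji}a_j/d_j$ and $a_j\ge1$, each $t_i$ lies in $[0,1]$. The $j$th component of the desired inequality is $\sum_ia_it_i\le2\lambda$.

With $\delta_{ij}$ the Kronecker symbol, the definitions give
$$\sum_lM_{li}y_l=\frac{a_i}{d_i},\qquad \sum_lM_{li}y_lt_l=\frac{\delta_{ij}}{d_j}.$$
Let $p=\lambda/(\lambda-1)$. By convexity,
$$t_l^p\ge p\,t_i^{p-1}t_l-(p-1)t_i^p ,$$
with equality for $l=i$. Multiply by $M_{li}y_l$, which is nonpositive for $l\ne i$, and sum over $l$:
$$\sum_lM_{li}y_lt_l^p\le p\,t_i^{p-1}\frac{\delta_{ij}}{d_j}-(p-1)t_i^p\frac{a_i}{d_i}.$$
Next multiply by $d_i$ and sum over $i$. Because $\sum_iM_{li}d_i=1$, we obtain
$$0\le\sum_ly_lt_l^p\le p-(p-1)\sum_ia_it_i^p .$$
Therefore $\sum_ia_it_i^p\le p/(p-1)=\lambda$. Hölder's inequality now gives
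$$\sum_ia_it_i\le\operatorname{vol}(S)^{1/\lambda}\lambda^{1/p}\le2\lambda. \qquad □$$

We can now describe the recursive procedure. Fix a power of two $k_0\ge2$ and an integer $B\ge2$, and put $\lambda=1+\log_2k_0$. The arguments are a vector $b$, a volume limit $0<k\le k_0$ and a tolerance $\eta>0$. The letter $r$ always denotes the current value of $b-Mx$.

**Procedure GROW$(b,k,\eta)$.** Start with
$$x=0,\qquad S=\{i\mid b_i>0\},\qquad \mu=\max\{0,\max_ib_i\}.$$
While $\operatorname{vol}(S)<k$ and $\mu>\eta$, make a *pass* consisting of the following steps.

1. Find $u\ge0$, supported in $S$, such that $0\le(r-Mu)_i\le\mu/8$ for $i\in S$. Replace $x$ by $x+u$.

2. With $y$ as in Lemma 2, find $c$, supported in $S$, such that
$$\frac{a_i}{144\lambda y_i}\le c_i\le\frac{a_i}{16\lambda y_i}\qquad(i\in S). \tag{6}$$

3. Put $b'_i=-\mu c_i$ for $i\in S$ and $b'_i=r_i$ for $i\notin S$. Let $(x',F)$ be the result of GROW$(b',k/B,\mu/8)$.

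4. Replace $x$ by $x+x'$ and $S$ by $S\cup F$. If $\operatorname{vol}(F)<k/B$, replace $\mu$ by $\mu/2$.

When the loop ends, return $(x,S)$.

We shall prove that the following conditions hold between passes:

$$\begin{gathered}S\subseteq U,\qquad x=x_S\ge0,\qquad G_Sr\le\mu d^S,\\ r_i\ge0\ \ (i\in S),\qquad r_i\le0\ \ (i\notin S).\end{gathered} \tag{7}$$

By Lemma 1(b) they imply

$$0\le r_i\le\kappa\mu\qquad(i\in S). \tag{8}$$

First we check that Steps 1 and 2 need only approximate solutions of linear equations. We say that $u$ solves $Nu=g$ *to accuracy* $\theta$ if $\|g-Nu\|_\infty\le\theta\|g\|_\infty$.

**LEMMA 3:** *Suppose that (7) holds at the start of a pass. Then $u$ and $c$ can be obtained, with $O(|S|)$ further operations, by solving three systems with matrix $M_{SS}$ or $M_{SS}^T$ to accuracy $\theta=1/(32\kappa^2k_0)$.*

**Proof:** Solutions are extended by zeros outside $S$. Let $\tau=\mu/(32\kappa k_0)$, and solve the system with matrix $M_{SS}$ and right side $r-\tau e$ on $S$. By (8) this right side has norm at most $\kappa\mu$. The computed solution $\tilde u$ therefore satisfies
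$$0\le(r-M\tilde u)_i\le2\tau\qquad(i\in S).$$
It follows that $\tilde u=G_Sr-G_S(r-M\tilde u)\ge-2\tau\kappa e$. Let $u=\tilde u+t$ be the positive part of $\tilde u$, so that $0\le t\le2\tau\kappa e_S$.

Take $i\in S$. If $u_i=0$, then $(r-Mu)_i\ge r_i\ge0$ by (4). If $u_i>0$, then $t_i=0$, and (4) gives $(r-Mu)_i\ge(r-M\tilde u)_i\ge0$. In both cases
$$(r-Mu)_i\le2\tau+2\tau\kappa|S|\le4\tau\kappa k_0=\mu/8 .$$

For Step 2, solve the system with matrix $M_{SS}$ and right side $e$. Since $\theta\le\frac12$ and $G_S\ge0$, the result satisfies $\frac12d^S\le\tilde d\le\frac32d^S$. Then solve the system with matrix $M_{SS}^T$ and right side $g=a/\tilde d$. On $S$ we have $2/(3\kappa)\le g_i\le2k_0$, so the $i$th residual has absolute value at most $2k_0\theta\le g_i/2$. The result thus satisfies $\frac13y\le\tilde y\le3y$, and $c=a/(48\lambda\tilde y)$ satisfies (6). □

Call $b$ *admissible* if $Mz\ge b$ for some $z\ge0$ supported in $U$, and call such a $z$ a *witness*. For example, $b^0$ is admissible with witness $z^0$. The *ratio* of a call is its initial value of $\mu$ divided by $\eta$.

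**LEMMA 4:** *Let $b$ be admissible. Then GROW$(b,k,\eta)$ terminates, and the following statements hold.*

*(a) Conditions (7) hold initially and after each pass, and $x\le z$ for every witness $z$.*

*(b) Each call made in Step 3 has an admissible vector $b'$ and ratio at most $8\kappa k_0$.*

*(c) If the ratio of the present call is at most $Q$, where $Q\ge1$, then it makes at most*
$$2+288\lambda B(1+\ln\kappa)+\log_2Q$$
*passes.*

**Proof:** Let $z$ be a witness. If $b_i>0$ then $z_i>0$ by (4). The initial set $S$ therefore lies in $U$, and the other parts of (7) are immediate at the start. Whenever $x$ is supported in $S\subseteq U$ and $r_S\ge0$, inequality (5) gives

$$x=G_SMx\le G_Sb\le G_SMz\le z_S. \tag{9}$$

Thus the last assertion of (a) follows from (7).

We use induction on the least integer $h\ge0$ with $k\le B^h$. If $k\le1$ there is no pass, because either $\operatorname{vol}(S)\ge1$ or $\mu=0$. Otherwise consider a pass that starts with (7) in force. Let $S$ and $\mu$ denote their values at its start. Let $r^0$, $r^1$ and $r^2$ be the values of $r$ at the start, after Step 1 and after Step 4.

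*The inner call.* After Step 1, (9) applies. Hence $z-x$ is nonnegative and supported in $U$, and $M(z-x)\ge r^1\ge b'$. So $b'$ is admissible. Also $u=G_Sr^0-G_Sr^1\le\mu d^S$. For $i\notin S$ this yields
$$b'_i=r^0_i-(Mu)_i\le\sum_{j\in S}u_j\le\kappa\mu k_0 ,$$
which proves (b). By induction the inner call terminates. Its output $(x',F)$ satisfies (7), with residual $r'=b'-Mx'$ and its own final value of $\mu$. Put $T=S\cup F\subseteq U$.

*Signs of the residual.* We have
$$r^2=r^1-Mx'=r'+r^1_S+\mu c .$$
The last expression is nonnegative on $F$ and nonpositive outside $T$. For $i\in S\setminus F$ we have $x'_i=0$, so $r^2_i\ge r^1_i\ge0$ by (4). The new $x$ is nonnegative and supported in $T$.

*Size of the residual.* Since $r^0\le r^0_S$, Lemma 1(c) gives

$$G_Tr^2+u+x'=G_Tr^0\le G_Tr^0_S\le\mu d^T. \tag{10}$$

All three terms on the left are nonnegative. This proves (7) if $\mu$ is left unchanged.

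Suppose instead that $\operatorname{vol}(F)<k/B$. The inner call must then have reached its tolerance, so $G_Fr'\le\frac\mu8d^F$. Step 1 gives $G_Sr^1\le\frac\mu8d^S$. Lemma 2 and (6) give

$$G_Sc\le\tfrac18d^S. \tag{11}$$

Applying Lemma 1(c) to each of these three inequalities, we find
$$G_Tr^2\le G_Tr'_F+G_Tr^1_S+\mu G_Tc\le\tfrac38\mu d^T .$$
So (7) holds with $\mu/2$ in place of $\mu$, and (a) is proved.

*Progress.* We claim that

$$(d^T)_S-d^S\ge G_Sc_F. \tag{12}$$

For $i\in S\cap F$ we have $-(Mx')_i=r'_i+\mu c_i\ge\mu c_i$. For $i\in S\setminus F$ we have $-(Mx')_i\ge0$ by (4). Hence
$$\mu G_Sc_F\le-G_SMx'=-x'_S-G_SMx'_{T\setminus S}\le-G_SMx'_{T\setminus S}.$$
The columns of $-G_SM$ with index outside $S$ are nonnegative, and $x'\le\mu d^T$ by (10). The last expression is therefore at most $-\mu G_SM(d^T)_{T\setminus S}$. Lemma 1(a) now gives (12).

Define
$$\Phi(S)=\sum_{j\in S}a_j\,(1+\ln d^S_j).$$
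By (11), the numbers $(G_Sc_F)_j/d^S_j$ for $j\in S$ lie in $[0,1]$. On that interval $\ln(1+t)\ge t/2$. Using Lemma 1(b), (12), the definition of $y$ and (6), we obtain

$$\begin{aligned}\Phi(T)-\Phi(S)&\ge\operatorname{vol}(F\setminus S)+\frac12\sum_{j\in S}\frac{a_j}{d_j^S}(G_Sc_F)_j\\&=\operatorname{vol}(F\setminus S)+\frac12\sum_{i\in S\cap F}y_ic_i\ \ge\ \frac{\operatorname{vol}(F)}{288\lambda}.\end{aligned} \tag{13}$$

At the start of every pass, $0\le\Phi(S)\le k(1+\ln\kappa)$. By (13), at most $1+288\lambda B(1+\ln\kappa)$ passes can have $\operatorname{vol}(F)\ge k/B$. Every other pass halves $\mu$, and there are at most $1+\log_2Q$ of those. This proves (c) and termination. □

For the linear systems we use the following published result.

> Let $N=I-A$, where $A\ge0$ has spectral radius less than one. Let $m$ bound the order of $A$ and its number of nonzero elements, and let $\Gamma\ge\max\{\|N^{-1}\|_1,\|N^{-1}\|_\infty\}$ be given. Then $Nu=g$ can be solved to accuracy $\theta\in(0,1)$ in an expected number $m\ln^{O(1)}(3m\Gamma/\theta)$ of operations.

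This is the theorem of Ahmadinejad, Jambulapati, Saberi and Sidford [1, Theorem 2], with the method of [6] as its solver for diagonally dominant systems. It is stated there for the Euclidean norm, with a probabilistic guarantee. The form above follows by dividing $\theta$ by a constant multiple of $\sqrt m$ and repeating until the computed residual is small enough.

**Proof of Theorem 1:** For $k_0=2,4,8,\dots$ define
$$\ell=\lambda+\lceil\log_2\kappa\rceil,\qquad \gamma=\lceil\log_2(300\ell^2)\rceil,\qquad \beta=\Big\lceil\sqrt{\gamma\log_2k_0}\,\Big\rceil,\qquad B=2^\beta ,$$
and run GROW$(b^0,k_0,\varepsilon/(2\kappa))$. Stop at the first run whose output has $\operatorname{vol}(S)<k_0$. Since $S\subseteq J$, this happens with $k_0\le2v$. In particular $\ell=O(L)$ in every run.

*Correctness.* The last run ends with $\mu\le\varepsilon/(2\kappa)$. By (7) and (8), $r\le\frac\varepsilon2e$, and $r$ is nonnegative on the support of $x$. Since
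$$Mx+q=-r-\tfrac\varepsilon2e ,$$
the last two conditions in (2) follow. Lemma 4(a) gives $0\le x\le z^0\le\bar z$.

*Total size of the linear systems.* Consider one run. We have $b^0\le M\bar z\le\bar z\le Re$, so the outermost call has ratio at most $\kappa^2$. By Lemma 4(b), we may take $Q=8\kappa^2k_0$ in every call. Each call therefore makes at most
$$288B\ell^2+4+2\ell\le300B\ell^2\le2^\gamma B$$
passes.

A call at depth $i$ has $k=k_0/B^i$. Passes occur only at depths $0\le i<h$, where $h=\lceil(\log_2k_0)/\beta\rceil\le\ell$. There are at most $(2^\gamma B)^{i+1}$ passes at depth $i$. Let $W$ be the sum of the limits $k$ over all passes in the run. Then

$$W\le\sum_{i=0}^{h-1}(2^\gamma B)^{i+1}\frac{k_0}{B^i}\le2k_0B\,2^{\gamma h}\le k_0\,2^{\,2+\gamma+2\sqrt{\gamma\log_2k_0}} . \tag{14}$$

This holds whichever approximate solutions the linear solver returns.

In each pass $\operatorname{vol}(S)<k$. By Lemma 1(b), $\|G_S\|_\infty\le\kappa$ and $\|G_S\|_1\le\kappa k_0$. The three systems of Lemma 3 thus take $k\ell^{O(1)}$ expected operations, for a total of $W\ell^{O(1)}$.

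*Other work.* Each call keeps $S$ and the sparse vectors $x$, $Mx$ and $c$ in balanced search trees. Only columns with index in a set $S\subseteq J$ are read. Every stored index belongs to $J$ or is the row of a nonzero element of such a column. There are at most $v$ of these indices, so a tree operation costs $O(L)$.

The vector $b'$ is never written out. A component is evaluated when needed, by consulting the chain of at most $h$ calling procedures and finally $q$. Since $r^0\le0$ outside $S$, the positive components of $b'$ lie in rows met by the columns in $S$. They can be listed by examining fewer than $k$ components.

Each pass thus creates $O(k)$ entries, including those that initialize its inner call. In Step 4, the stored entries of $x'$, $Mx'$ and $F$ are merged into those of the caller. An entry is passed upward at most $h$ times. All this work takes $WL^{O(1)}$ operations. Finally, $q_i<0$ implies $i\in J$ by (4), so initializing the outermost call costs $O(vL)$.

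There are $O(L)$ runs, each with $k_0\le2v$ and $\gamma=O(\ln L)$. The bound (3) now follows from (14). □

**Remark 1:** Randomness enters only through the linear solver. Inequality (14) is a deterministic reduction of (1) to linear systems in principal K-submatrices of $M$ and their transposes, whose combined size is bounded by an expression of the form (3).

**Remark 2:** The procedure has several antecedents. If the inner call makes no pass, the outer pass is an inexact step of Chandrasekaran's method [3]. Positive and negative residuals play the roles of excess mass and unused capacity in the divisible sandpile of Levine and Peres [12]. Balancing the number of levels against a polylogarithmic loss per level is common in fast graph algorithms, for example [4]. The new ingredients are the slacks (6) and the estimates (11)–(13) that they permit.

**Remark 3:** Suppose that feasibility, or the bound $R$, is in doubt. Stop the algorithm after twice the number (3) of operations, with $v$ replaced by the volume of all columns, and test any output for nonnegativity and the last two conditions in (2). If a feasible point $z\le Re$ exists, then by Markov's inequality $j$ independent trials all fail with probability at most $2^{-j}$.

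Theorem 1 bounds a residual and needs no condition number. A bound on an inverse converts it into a bound on the distance to the least element. Exchanging the roles of $z$ and $Mz+q$ covers another case considered in [14].

**THEOREM 2:** *(a) The vector of Theorem 1 satisfies $0\le\bar z-x\le\varepsilon\|M_{JJ}^{-1}\|_\infty\,e$.*

*(b) Let $M$ be a K-matrix with all $|M_{ij}|\le1$, and let $\chi\ge\|M^{-1}\|_\infty$ and $0<\sigma\le1$ be given. For every $q$ with $\|q\|_\infty\le1$, each component of the least element can be found to within $\sigma$. The expected total number of operations is bounded by (3) with $R/\varepsilon=\chi^2/\sigma$.*

*(c) Let $M$ be any nonsingular matrix whose inverse $N$ is an explicitly given Z-matrix with all $|N_{ij}|\le1$. Let $0<\varepsilon\le R$ be given, and suppose that some $z\ge0$ satisfies $0\le Mz+q\le Re$. Then a vector $z$ with*
$$Mz+q\ge0,\qquad z\ge-\varepsilon e,\qquad z_i(Mz+q)_i\le0\quad(i=1,\dots,n)$$
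*can be found in an expected number of operations of the form (3), with $v$ the volume of all columns of $N$.*

**Proof:** (a) The vector $\bar z-x$ is supported in $J$. On $J$ we have $M(\bar z-x)=-(Mx+q)\le\varepsilon e$. Multiply by $M_{JJ}^{-1}\ge0$.

(b) The vector $t=M^{-1}e$ is feasible, so $\bar z\le t\le\chi e$. As in Lemma 1, $\chi\ge1$ and $\|M_{JJ}^{-1}\|_\infty\le\chi$. Apply (a) with $R=\chi$ and $\varepsilon=\sigma/\chi$.

(c) The system $Nw-Nq\ge0$, $w\ge0$ has a solution $w\le Re$. Apply Theorem 1 to the pair $(N,-Nq)$. From its output $w$ form $z=N(w-q)$, so that $Mz+q=w$. □

**Remark 4:** The class in [14] also contains products $Z_2Z_1^{-1}$ for which neither the matrix nor its inverse is a Z-matrix. We make no claim for those. Our bounds concern approximate solutions and count arithmetic operations rather than bit operations.

The bound (3) does not involve $n$, which matters when the solution occupies a small part of a large graph. Consider a directed graph with out-degrees $o_j\ge1$. Let $P$ be a column stochastic matrix with $P_{ij}=0$ unless $i=j$ or there is an arc from $j$ to $i$. For $\alpha,\rho\in(0,1)$ and a probability vector $s$, put

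$$M=I-(1-\alpha)P,\qquad q=\alpha(\rho o-s). \tag{15}$$

The PageRank vector of $s$ with restart probability $\alpha$ is $\alpha M^{-1}s$. For the lazy walk on an undirected graph, problem (1) with data (15) is, after diagonal scaling, the $\ell_1$-regularized PageRank problem of [10].

**THEOREM 3:** *Let $\bar z$ be the least solution for the data (15), where $s$ is given as a list of at most $1/\rho$ nonzero components. Let $\sigma,\delta\in(0,1]$. A vector $x$ with $0\le x\le\bar z$ and $\|\bar z-x\|_1\le\sigma$ can be found in an expected number*
$$\rho^{-1-\delta}\Big(3+\ln\frac1{\alpha\rho\sigma}\Big)^{O(1/\delta)}$$
*of operations. Moreover $x=\alpha M^{-1}(s-s')$ for a vector $s'$ with $0\le s'\le2\rho o$.*

**Proof:** The probability vector $\alpha M^{-1}s$ is feasible, so we may take $R=1$. Since $e^TM=\alpha e^T$, rule (4) shows that every $t\ge0$ supported in $J$ satisfies

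$$\sum_{i\in J}(Mt)_i\ge\alpha\|t\|_1. \tag{16}$$

Taking $t=\bar z$ gives $\sum_{i\in J}(s_i-\rho o_i)\ge0$. Hence $|J|\le\sum_{i\in J}o_i\le1/\rho$. As $a_i\le2o_i$, we get $v\le2/\rho$.

Apply Theorem 1 with $\varepsilon=\alpha\rho\sigma$. Inequality (16) with $t=\bar z-x$ gives $\|\bar z-x\|_1\le\varepsilon|J|/\alpha\le\sigma$. Put
$$s'=s-Mx/\alpha=\rho o-(Mx+q)/\alpha .$$
Then $s'\le2\rho o$ by (2). If $x_i>0$, then $s'_i\ge\rho o_i$ by (2). If $x_i=0$, then $s'_i\ge s_i$ by (4). □

**Remark 5:** The last assertion says that $x$ is an approximate PageRank vector in the sense of Andersen, Chung and Lang [2], whose method takes $O(1/(\alpha\rho))$ operations. Fountoulakis and Yang [11] asked whether the regularized problem can be solved in $1/(\rho\sqrt\alpha)$ operations, up to logarithmic factors. Theorem 3 replaces the power of $1/\alpha$ by a power of its logarithm, at the price of a factor $\rho^{-\delta}$. It improves on the requested bound when $\alpha$ is at most a fixed positive power of $\rho$. It does not settle their question for every larger $\alpha$.

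Our last application is to the quadratic program

$$\text{minimize } f(z)=\tfrac12z^TMz+q^Tz\quad\text{subject to } z\ge0. \tag{17}$$

**THEOREM 4:** *Under the hypotheses of Theorem 1, let $M$ be symmetric. Then $\bar z$ is the least Kuhn-Tucker point of (17), and the computed vector $x\ge0$ satisfies*
$$0\le f(x)-f(\bar z)\le\tfrac12\varepsilon Rv .$$
*If $M$ is also positive semidefinite, then $f(\bar z)$ is the minimum of (17). The minimum is then attained to this accuracy within the expected operation count (3), using only the columns in $J$.*

**Proof:** The Kuhn-Tucker points of (17) are the solutions of (1), and $\bar z$ is the least of them. Put $t=\bar z-x$. This vector is supported in $J$, where $M\bar z+q$ vanishes, so
$$f(x)-f(\bar z)=\tfrac12t^TMt .$$
A symmetric K-matrix is positive definite [9], so this quantity is nonnegative. On $J$ we have $0\le t\le Re$ and $Mt\le\varepsilon e$, which gives the upper bound. If $M$ is positive semidefinite, then $f$ is convex and every Kuhn-Tucker point is a minimizer. □

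## REFERENCES

1. A. Ahmadinejad, A. Jambulapati, A. Saberi & A. Sidford, "Perron-Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications," Proc. ACM-SIAM Symposium on Discrete Algorithms, 2019; arXiv:1810.02348.

2. R. Andersen, F. Chung & K. Lang, "Local graph partitioning using PageRank vectors," Proc. IEEE Symposium on Foundations of Computer Science, 2006, 475-486.

3. R. Chandrasekaran, "A special case of the complementary pivot problem," Opsearch 7, 1970, 263-268.

4. L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg & S. Sachdeva, "Maximum flow and minimum-cost flow in almost-linear time," Proc. IEEE Symposium on Foundations of Computer Science, 2022.

5. L. Chen, R. Peng & D. Wang, "2-norm flow diffusion in near-linear time," Proc. IEEE Symposium on Foundations of Computer Science, 2021.

6. M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao & A. Sidford, "Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations," Proc. IEEE Symposium on Foundations of Computer Science, 2018.

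7. M. B. Cohen, Y. T. Lee & Z. Song, "Solving linear programs in the current matrix multiplication time," J. ACM 68, 2021.

8. R. W. Cottle & A. F. Veinott, "Polyhedral sets having a least element," Math. Programming 3, 1972, 238-249.

9. M. Fiedler & V. Pták, "On matrices with nonpositive off-diagonal elements and positive principal minors," Czechoslovak Math. J. 12, 1962, 382-400.

10. K. Fountoulakis, F. Roosta-Khorasani, J. Shun, X. Cheng & M. W. Mahoney, "Variational perspective on local graph clustering," Math. Programming 174, 2019, 553-573.

11. K. Fountoulakis & S. Yang, "Open problem: running time complexity of accelerated $\ell_1$-regularized PageRank," Proc. Conference on Learning Theory, 2022.

12. L. Levine & Y. Peres, "Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile," Potential Analysis 30, 2009, 1-27.

13. C.-H. Liu, A. Sidford & T.-W. Tu, "Near-optimal parallel M-matrix scaling," arXiv:2610.22302, 2026.

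14. O. L. Mangasarian, "Linear complementarity problems solvable by a single linear program," Math. Programming 10, 1976, 263-270.

15. D. Martínez-Rubio, E. Wirth & S. Pokutta, "Accelerated and sparse algorithms for approximate personalized PageRank and beyond," Proc. Conference on Learning Theory, 2023.

16. R. Saigal, "Lemke's algorithm and a special linear complementarity problem," Opsearch 8, 1971, 201-208.

17. A. Vladu, "Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices," arXiv:2504.20619, 2025.
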